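# Influence Maximization with Pre-Dealt Stacks: A Short Proof of the Tightened Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *influence maximization (IM)*, one chooses $k$ seeds in a network with $n$ nodes and $m$ edges so that a random cascade reaches as many nodes as possible in expectation. Consider the independent cascade model, and suppose that the total weight entering each node is at most a concave function $\theta$ of its in-degree. Guo, Wang, Wei, Lin and Tang showed that a $(1-1/e-\epsilon)$-approximation can then be found with probability at least $1-1/n$ at expected cost $O(k\,\theta(m/n)\,n\log n/\epsilon^2)$. Their analysis counts examined edges and, for general weights, allows linear preprocessing.

We give a short, self-contained proof of this theorem. Each node receives a fixed number of samples of its live incoming edges. Reverse searches consume these samples until some node runs out or a fixed cap is reached. The cost then follows from linearity of expectation, and the approximation guarantee from one exponential-moment estimate. The proof needs no estimate of the optimum and no optimal subset sampler. Charging every operation adds $O(n\log n/\epsilon^2)$, as it does in the original analysis. This term is absorbed when $\theta(m/n)=\Omega(1/k)$.

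**Key Words and Phrases:** Influence Maximization; Sampling; Stopping Rules

## 1 INTRODUCTION

A cascade in a social network starts from a few seed users and spreads along edges at random. The IM problem of Kempe et al. [11] is to find the $k$ seeds with the largest expected reach. Borgs et al. [1] reduced it to maximum coverage on random *reverse reachable (RR) sets*. Their method and its successors [17, 18] give a $(1-1/e-\epsilon)$-approximation in $O(k(m+n)\log n/\epsilon^2)$ time.

Guo et al. [10, Theorems 1 and 2] tightened this bound for the independent cascade (IC) model. If the weights entering each node $v$ sum to at most $\theta(d_{in}(v))$, with $\theta$ concave, the expected cost drops to

$$O\big(k\cdot\theta(m/n)\cdot n\log n/\epsilon^2\big). \tag{1}$$

Their proof has three ingredients: a data structure that samples the live edges entering a node in optimal time [2], a bound on the cost of one RR set in terms of the optimum, and the analysis of IMM [17], which estimates the optimum to decide how many RR sets to draw. The optimum cancels when the last two are combined.

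In this paper, we fix the number of visits allowed to *each node* and sample the outcomes of all those visits in advance. This one change replaces all three ingredients.

- **Sampling.** The samples of a node are produced in one batch, for which geometric jumps and rejection suffice.
- **Cost.** The searches can read only what was sampled, so the cost of an individual RR set is never analyzed.
- **Accuracy.** A node that uses up its visits lies in many RR sets. That is all the approximation argument needs, so the optimum is never estimated.

We obtain (1), as a count of examined edges, for every $\theta$, $k$ and $\epsilon$. No preprocessing is needed when the edges entering each node have equal weights (Section 3), and $O(n+m)$ preprocessing suffices in general (Section 4). These are the same conditions as in [10]. Appendix A, which is independent of the rest, gives a short proof of the guarantees of the SKIP sampler of [10].

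## 2 PRELIMINARIES

### 2.1 Problem Definition

Let $G=(V,E)$ be a simple directed graph with $n\ge2$ nodes, $m$ edges and weights $p(u,v)\in[0,1]$. Let $IN(v)$ be the set of in-neighbors of $v$, and let $d_{in}(v)=|IN(v)|$. We use the live-edge form of the IC model [11]. Each edge $(u,v)$ is *live* independently with probability $p(u,v)$, and the *influence* $\mathbb I(S)$ is the expected number of nodes reachable from $S$ along live edges.

**Definition 1 (Influence Maximization).** Given $1\le k\le n$ and $0<\epsilon<1$, find a size-$k$ set $S$ with $\mathbb I(S)\ge(1-1/e-\epsilon)OPT_k$, where $OPT_k=\max_{|S'|=k}\mathbb I(S')$.

**Weights.** Put $\mu_v=\sum_{u\in IN(v)}p(u,v)$ and $W=\sum_v\mu_v$. If $\theta$ is concave and $\mu_v\le\theta(d_{in}(v))$ for all $v$, Jensen's inequality gives

$$W\le n\,\theta(m/n). \tag{2}$$

This is our only use of $\theta$.

**Cost model.** In-neighbors are stored in arrays. As in [10], arithmetic, logarithms, rounding and uniform random numbers take unit time.

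The cost in [10, Section 3.2] is the number of edges examined, which leaves out the unit cost of starting each RR set. Charging it adds $O(n\log n/\epsilon^2)$ to that analysis. Some additive term is unavoidable, because (1) vanishes when $\theta\equiv0$. We bound both the examined edges and the total time.

### 2.2 Existing Solutions

A *random RR set* consists of the nodes that reach a uniformly random *root* in an independent live-edge graph. For a list $\mathcal R$ of RR sets, the *coverage* $\Lambda(S)$ is the number of sets in $\mathcal R$ that meet $S$. We need two standard facts.

**Lemma 1 ([1]).** *A random RR set meets $S$ with probability $\mathbb I(S)/n$.*

*Proof.* It meets $S$ exactly when its root is reachable from $S$. ∎

**Lemma 2 ([1, 14]).** *Let $M=\max_{|S|=k}\Lambda(S)$. The greedy algorithm, which $k$ times adds a new node lying in the most uncovered sets, achieves coverage at least $(1-1/e)M$ in time $O(n+\sum_{R\in\mathcal R}|R|)$.*

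*Proof.* If the current coverage is $c<M$, some node of a maximizing set lies in at least $(M-c)/k$ uncovered sets. The gap after $k$ steps is therefore at most $(1-1/k)^kM\le M/e$.

For the running time, list the sets containing each node, and keep the nodes in buckets indexed by their number of uncovered sets. Covering $R$ moves at most $|R|$ nodes down one bucket, and the highest nonempty bucket never rises. ∎

**Estimating the sample size.** TIM [18] and IMM [17] first compute a lower bound on $OPT_k$. The dependence between the samples and their number is delicate: Chen [3] found and repaired a gap on this point in the analysis of IMM. Zhang [21] determines the sample size in an independent phase based on search costs.

**Limiting the total work.** Borgs et al. [1] stop when a global work budget is spent. They compare the mean cost of an RR set with $OPT_k$, confine the number of samples to an interval, and prove concentration at both ends of that interval. Seddighin [16, Section 4] gives a shorter version with success probability $1/3$.

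**Subset sampling.** To reach (1), either approach also needs a fast sampler for live edges. The sampler in [10, Section 4.1], based on [2], groups weights by powers of two and moves between groups using a two-dimensional table and alias sampling. We keep only the grouping.

## 3 DEAL

This section presents our algorithm, DEAL. Lemmas 3–5 hold for arbitrary weights. Throughout, let

$$\lambda=\frac\epsilon3,\qquad \tau=\left\lceil\frac{(k+2)\ln n}{\lambda^2}\right\rceil,\qquad N=\left\lceil\frac{\tau n}{k}\right\rceil .$$

Then $\tau=O(k\log n/\epsilon^2)$ and $N=O(n\log n/\epsilon^2)$. Also $N\ge\tau$ and $N\ge 9n\ln n$.

### 3.1 Generating RR Sets from Stacks

A *card* of node $v$ is a random subset of $IN(v)$ that contains each $u$ independently with probability $p(u,v)$. Thus a card is one sample of the live edges entering $v$.

**Algorithm 1: DEAL$(G,k,\epsilon)$**

```
1  Deal every node a stack of τ cards, all independent;
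2  𝓡 ← empty list;
3  while |𝓡| < N and no stack is exhausted do
4      choose a uniformly random root z and set R ← {z};
5      while some v ∈ R has not drawn a card in this search do
6          remove the top card of v and add its members to R;
7      append R to 𝓡;
8  return the size-k set S* chosen by the greedy algorithm on 𝓡;
```

A search takes one card from each node of its RR set and no other cards, so every search that starts can finish. Let $R_1,\dots,R_T$ be the sets produced. The *history* before search $t$ consists of the earlier roots and the cards drawn so far. It determines whether search $t$ takes place.

**Lemma 3.** *Given any history after which search $t$ takes place, $R_t$ is distributed as a random RR set.*

*Proof.* Whether a particular history occurs depends only on the roots and cards drawn in that history. Conditioning on it therefore leaves the other cards independent, with their original distributions. In particular, the $n$ top cards form a live-edge graph, and $R_t$ is the set of nodes that reach the new root in this graph. ∎

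We store the stack of $v$ as a list of *entries* $(i,u)$, one for each member $u$ of card $i$, sorted by $i$. A counter records how many cards $v$ has drawn, so empty cards take no space. The total number $D$ of entries satisfies

$$\mathbb E[D]=\tau W. \tag{3}$$

**Lemma 4.** *Lines 2–8 take $O(N+D)$ time and read each entry at most once.*

*Proof.* Drawing a card costs $O(1)$ plus its number of entries, and no card is drawn twice. Every member of an RR set is its root or was added by an entry, so $\sum_t|R_t|\le N+D$. This bounds the time of the searches and, by Lemma 2, that of Line 8. ∎

### 3.2 Influence Maximization: Proof of the Bound

**Lemma 5.** *With probability at least $1-1/n$, we have $\mathbb I(S^*)\ge(1-1/e-\epsilon)OPT_k$.*

*Proof.* First, the maximum coverage $M=\max_{|S|=k}\Lambda(S)$ always satisfies

$$M\ge\tau. \tag{4}$$

Indeed, if a stack is exhausted, its node lies in $\tau$ RR sets. Otherwise $T=N$, and the $k$ nodes chosen most often as roots cover at least $kN/n\ge\tau$ sets.

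Next, fix a size-$k$ set $S$ and $s\in\{\lambda,-\lambda\}$. Let $q=\mathbb I(S)/n$, and let $Y_t$ be the indicator that $R_t$ meets $S$. By Lemmas 1 and 3 and the inequality $e^s\le1+s+s^2$ for $|s|\le 1$,

$$\mathbb E\big[e^{sY_t}\mid\text{history}\big]=1+q(e^s-1)\le e^{q(s+\lambda^2)}.$$

Hence $Z_t=\exp\big(s\sum_{i\le t}Y_i-tq(s+\lambda^2)\big)$, stopped at $T\le N$, is a supermartingale, and $\mathbb E[Z_T]\le1$. By Markov's inequality,

$$\Pr\big[Z_T>e^{\lambda^2\tau}\big]\le e^{-\lambda^2\tau}\le n^{-k-2}.$$

Take a union bound over both values of $s$ and at most $n^k$ sets $S$. With probability at least $1-2/n^2\ge1-1/n$,

$$\Big|\Lambda(S)-\tfrac Tn\mathbb I(S)\Big|\le\lambda\Big(\tfrac Tn\mathbb I(S)+\tau\Big)\qquad\text{for every size-}k\text{ set }S. \tag{5}$$

Finally, let $\alpha=1-1/e$. Apply (5) to $S^*$ and to an optimal set. By (4) and Lemma 2,

$$(1+\lambda)\tfrac Tn\,\mathbb I(S^*)\ge(\alpha-\lambda)M,\qquad (1-\lambda)\tfrac Tn\,OPT_k\le(1+\lambda)M.$$

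Dividing, and using $1+3\alpha<3$, we obtain

$$\frac{\mathbb I(S^*)}{OPT_k}\ge(\alpha-\lambda)\frac{1-\lambda}{(1+\lambda)^2}\ge(\alpha-\lambda)(1-3\lambda)\ge\alpha-(1+3\alpha)\lambda\ge\alpha-\epsilon.\qquad∎$$

It remains to deal the cards. In a sequence of independent trials with success probability $r\in(0,1)$, the gaps between successes are independent copies of $\lceil\ln U/\ln(1-r)\rceil$, with $U$ uniform on $(0,1)$. These *geometric jumps* [7] list the successes in order, in time $O(1+\text{number of successes})$. The cases $r=0$ and $r=1$ are trivial.

The first theorem covers the weighted cascade model, where $p(u,v)=1/d_{in}(v)$, and the Uniform IC model, where all weights are equal.

**Theorem 1.** *Let $\theta$ be concave with $\mu_v\le\theta(d_{in}(v))$ for all $v$, and suppose that the edges entering each node have equal weights. Then DEAL returns a $(1-1/e-\epsilon)$-approximation with probability at least $1-1/n$. In expectation it examines $O(k\,\theta(m/n)\,n\log n/\epsilon^2)$ edges and takes total time*

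$$O\big((1+k\,\theta(m/n))\cdot n\log n/\epsilon^2\big).$$

*Proof.* For each $v$, the pairs $(i,u)\in\{1,\dots,\tau\}\times IN(v)$ are independent trials with a common probability. Geometric jumps through them in lexicographic order produce the sorted stack. Line 1 therefore examines $D$ edges and takes $O(n+D)$ time. By Lemma 4 and (3), the algorithm examines $O(\tau W)$ edges and takes $O(N+\tau W)$ time in expectation. Now apply (2) and Lemma 5. ∎

## 4 EXTENSION TO GENERAL IC MODEL

For unequal weights, only Line 1 changes. We round the weights up to powers of two, as in [2], which gives $O(\log n)$ groups at each node. Visiting every group for every card would be too slow, and avoiding this is the purpose of the tables in [10]. DEAL visits each group only once per stack.

**Theorem 2.** *Let $\theta$ be concave with $\mu_v\le\theta(d_{in}(v))$ for all $v$. After $O(n+m)$ deterministic preprocessing, independent of $k$ and $\epsilon$, all conclusions of Theorem 1 hold for arbitrary weights.*

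*Proof.* Nodes with $\mu_v=0$ have no entries. For any other node $v$, write $d=d_{in}(v)$. For $u\in IN(v)$, let $r(u)\le1$ be the least integer power of two that is at least $\max\{p(u,v),\mu_v/d\}$. Then

$$\sum_{u\in IN(v)}r(u)\le2\sum_{u\in IN(v)}\big(p(u,v)+\mu_v/d\big)=4\mu_v.$$

All $r(u)$ lie in $[\mu_v/d,\,2\mu_v)$, so their exponents range over at most $2+\log_2d$ consecutive integers. The preprocessing groups $IN(v)$ by exponent in $O(d)$ time.

For a group $B$ with value $r$, jump through $\{1,\dots,\tau\}\times B$ with success probability $r$, and keep each success $(i,u)$ with probability $p(u,v)/r$. Each pair becomes an entry independently with probability $p(u,v)$, as required. Over all nodes, this examines at most $4\tau W$ edges and takes $O(n\log n+\tau W)$ time in expectation.

One bucket sort of all entries by $i$ puts every stack in order, in $O(\tau+D)$ time. Thus Line 1 takes $O(N+\tau W)$ expected time, and the proof ends as in Theorem 1. ∎

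This completes the proof of the main theorem. The same construction gives two further conclusions of [10].

**Existing IM algorithms.** The bound in [10] is phrased as a speedup of existing algorithms. Consider any algorithm that requests RR sets sequentially, decides from its past whether to continue, and makes $T$ requests with $\mathbb E[T]=O(\tau n/OPT_k)$. This is the sample bound that [10] takes from IMM. Serve the requests from stacks, and deal a node a fresh stack whenever it runs out.

Lemma 3 still holds, so the expected number of cards drawn by $v$ is

$$\sum_{t\ge1}\Pr[T\ge t]\cdot\frac{\mathbb I(\{v\})}{n}\le\mathbb E[T]\cdot\frac{OPT_k}{n}=O(\tau).$$

Thus $v$ needs $O(1)$ refills in expectation. Each refill uses fresh randomness and examines $O(\tau\mu_v)$ edges in expectation. Its remaining overhead, $O(\tau+\log n)=O(\tau)$, is charged to the $\tau$ draws that preceded it. As in Lemma 4, the number of draws is at most $T$ plus the number of entries, and $\mathbb E[T]=O(N)$ because $OPT_k\ge k$. All requests are therefore served within the cost bounds of Theorems 1 and 2.

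**LT model.** In the linear threshold model, $\mu_v\le1$, and the live-edge graph keeps at most one edge entering $v$, namely $(u,v)$ with probability $p(u,v)$ [11]. Let a card record this choice. Lemmas 3–5 use only the independence of distinct cards, so they still hold. The alias method samples from a distribution on $h$ points in $O(1)$ time after $O(h)$ preprocessing [19]. Hence DEAL takes $O(\tau n)=O(kn\log n/\epsilon^2)$ time after $O(n+m)$ preprocessing.

## 5 ADDITIONAL RELATED WORK

The individual devices in DEAL have precedents. Sampling until a count reaches a threshold is the stopping rule of Dagum et al. [5]. Nguyen et al. [15] apply such a rule to the coverage of a greedy seed set. Closest to our rule is SKIM, by Cohen et al. [4], which runs reverse searches until one node has been reached a prescribed number of times and makes that node the next seed.

Stacks of random choices placed at the nodes appear in Diaconis and Fulton [8] and in Wilson [20]. Geometric jumps across successive samples of an edge are the idea behind the lazy propagation of Li et al. [12]. The supermartingale in Lemma 5 is classical; see Freedman [9]. Our contribution is to let a single per-node quota serve as batch size, cost bound and stopping rule.

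Seddighin [16] and Zhang [21] recently removed the factor $k$ from the running time for general IC. Zhang's expected time is $O((m+n)\log n/\epsilon^3)$ for failure probability $1/n$. That bound is incomparable with (1), and we neither use nor reprove it.

## 6 CONCLUSION

Limiting the visits to each node gives a short proof of the bound of Guo et al. under their assumptions. DEAL may draw more RR sets than IMM on a given network, and we make no claim about its practical speed. The HIST algorithm and the forward-propagation results of [10] are separate contributions and are not treated here.

## APPENDIX

## A A SHORT ANALYSIS OF SKIP

Let $1\ge p_1\ge\dots\ge p_h\ge0$, with $h\ge2$ and $\mu=\sum_jp_j>0$. SKIP [10] starts at $i=1$. Each step makes a geometric jump with success probability $p_i$ to a position $j\ge i$, outputs $j$ with probability $p_j/p_i$, and sets $i=j+1$. The algorithm stops when $i>h$, $p_i=0$ or $j>h$.

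The rule is a form of thinning [6], and Miller and Hagberg [13] use it to generate random graphs. The following statement is Theorems 3 and 4 of [10]. The trade-off in $\beta$ below comes from [2], and the coupling replaces the inductions in [10]. Logarithms are to base 2.

**Theorem 3.** *SKIP outputs each $j$ independently with probability $p_j$. Its expected time is $O(\mu)$ if $\mu\ge\frac12\log h$, and $O\big(1+\frac{\log h}{\log((\log h)/\mu)}\big)$ otherwise.*

*Proof.* Take independent uniform variables $U_1,U_2,\dots$ on $(0,1)$. Realize the step from $i$ by landing at the first $j\ge i$ with $U_j\le p_i$, and outputting $j$ if $U_j\le p_j$. The jump is geometric. Given the jump, $U_j$ is uniform on $(0,p_i]$ and the later variables are unread. So this process has the same law as SKIP.

A skipped position $\ell$ has $U_\ell>p_i\ge p_\ell$. The output is therefore exactly $\{j\le h:U_j\le p_j\}$, which proves the first claim.

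Fix an integer $\beta\ge2$. Call a step from $i$ that lands at $j\le h$ *long* if $j\ge\beta i$, and *short* otherwise. There are at most $\log_\beta h$ long steps. A short step has $i\ge\lceil j/\beta\rceil$, and hence $U_j\le p_{\lceil j/\beta\rceil}$. Each position is landed on at most once, so the expected number of steps is at most

$$1+\log_\beta h+\sum_{j=1}^hp_{\lceil j/\beta\rceil}\le1+\log_\beta h+\beta\mu .$$

If $\mu\ge\frac12\log h$, take $\beta=2$. Otherwise put $x=(\log h)/\mu>2$ and take $\beta=\lceil\sqrt x\,\rceil$. Then $\log_\beta h\le2\log h/\log x$ and $\beta\mu\le2\log h/\sqrt x=O(\log h/\log x)$. ∎
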